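# When Is Linear Learning Exact in Changing Environments?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent must match a noisy signal of a hidden state. The state takes $K$ values and switches with probability $\varepsilon$ in each period, and both switching and noise are symmetric. Klumpp (2006) found a threshold $\varepsilon^*$ above which exponential smoothing makes exactly the Bayesian decisions. We study exactness below this threshold. With two states it can still occur. For every signal precision, the switching rates $\varepsilon<\varepsilon^*$ at which some smoothing rule, started from the uniform prior, never deviates from Bayes' rule form a set of Hausdorff dimension one. This set is Lebesgue null: for almost every $\varepsilon<\varepsilon^*$, all rules that add up scores of past signals, with arbitrary weights, suffer a loss bounded away from zero. With three or more states such a loss occurs at every $\varepsilon<\varepsilon^*$, so Klumpp's condition is necessary even for arbitrary weights. The cause is that the Bayesian decision is then not monotone in the signals.

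## 1 Introduction

A rule of thumb can hold wrong beliefs and still make right decisions. When there are finitely many actions, it only needs to rank the best one first. This paper asks when a linear rule can do so after every history of a changing environment.

Klumpp (2006) posed the question in a symmetric model with $K$ states, signal precision $p$ and switching probability $\varepsilon$. His linear rules are exponential smoothing rules, which give weight $\alpha$ to the newest signal. His Proposition 2 states that they make the Bayesian decisions if $\alpha\ge 1/2$ and
$$\varepsilon\ \ge\ \varepsilon^*=\frac{p(1-p)(K-1)}{p(K-2)+1}.\tag{1}$$
In this region both agents copy the last signal. He remarks that rules with $\alpha\ge1/2$ fail when $\varepsilon<\varepsilon^*$, and he studies rules with $\alpha<1/2$ by simulation.

The closest exact results elsewhere also concern copying the last signal. Conditions for its optimality go back to Drake (1965) in the binary case and were developed by Ordentlich and Weissman (2006). Lathouwers and Bechhoefer (2017) study the transition at which the Bayesian estimate starts to depart from the last observation. These results say when memory is needed. They do not say whether linear memory is enough once it is needed.

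We show that the answer depends on the number of states. For $K=2$, condition (1) is not necessary. For every $p$, the set of rates $\varepsilon<\varepsilon^*$ that admit an exact smoothing rule has Hausdorff dimension one. One such rate has a closed form, and its rule is $\alpha=(3-\sqrt5)/2$ regardless of $p$. These rates are nevertheless exceptional. On an open subset of $(0,\varepsilon^*)$ of full measure, no linear rule is exact, even if its weights are arbitrary and vary over time. At each such rate the loss is bounded away from zero over all choices of weights.

For $K\ge3$ there are no exceptions. The same impossibility holds at every $\varepsilon<\varepsilon^*$, and Klumpp's sufficient condition becomes a characterization. We prove that below $\varepsilon^*$ a Bayesian agent can be made to abandon an action by changing some past signals *in favor* of that action. This also excludes every monotone rule, linear or not.

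A separate literature studies approximate optimality. Ryali, Reddy and Yu (2018) approximate Bayesian prediction by exponential filtering. Khasminskii and Zeitouni (1996) obtain the Bayesian error for rare switches. For two symmetric Gaussian regimes, Pambukyan and Nersisyan (2026) show that exponential weights come within a factor $2\ln2$ of that error in the limit, and that suitable two-block weights attain it to first order. Zhao et al. (2026) construct linear filters with vanishing error when transitions are nearly deterministic. Our results concern equality of decisions at fixed parameters, which such limits do not decide.

Several of our tools are borrowed. The description of beliefs by iterated maps goes back to Blackwell (1957). The exact rules come from the theory of unique expansions in non-integer bases (Erdős, Horváth and Joó (1991)). There, the bases in which the number 1 has a unique expansion form a null set of dimension one (see Daróczy and Kátai (1995) and Komornik, Kong and Li (2017)). We adapt that theory's use of sequences with bounded runs to the non-linear Bayesian maps. The four-history test for linearity is the summability test of threshold logic (Elgot (1961)). Our analyticity argument follows the idea of Han and Marcus (2006).

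Section 2 sets up the model, and Section 3 defines the performance criteria. Section 4 states the results and gives two examples. Section 5 discusses their scope. The proofs are in Appendix A.

## 2 Learning about a Changing State

There are $K\ge2$ states. The initial state $\omega_1$ is uniform. In each period the state stays put with probability $1-\varepsilon$ and moves to each other state with probability $\hat\varepsilon=\varepsilon/(K-1)$. Signals are independent given the states. The signal $m_t$ equals $\omega_t$ with probability $p$ and each other value with probability $\hat p=(1-p)/(K-1)$. Throughout,
$$0<\varepsilon<1-1/K,\qquad 1/K<p<1.$$
The agent acts before seeing $m_t$. She earns one if her action equals $m_t$, and zero otherwise. All agents break ties in favor of the lowest index.

We write histories **with the most recent signal first**, so the history at time $t$ is the word $m_{t-1}m_{t-2}\cdots m_1$. For a finite or infinite word $w$, we write $w|n$ for its first $n$ letters and $w_{>n}$ for the rest. The constant infinite word is $m^\infty$.

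### 2.1 Bayesian learning

Let $\mathbf 1$ be the column vector of ones and $e_m$ the $m$th unit vector. Put
$$r=\frac p{\hat p}>1,\qquad \kappa=\frac{\hat\varepsilon}{1-\varepsilon-\hat\varepsilon}>0,\qquad M=\mathrm{Id}+\kappa\mathbf 1\mathbf 1^{\top},\qquad A_m=M\big(\mathrm{Id}+(r-1)e_me_m^\top\big).$$
The matrix $M$ is proportional to the transition matrix. Hence the Bayesian belief $\sigma(u)$ after the history $u=u_1\cdots u_n$ is proportional to $A_u\mathbf 1$, where $A_u=A_{u_1}\cdots A_{u_n}$. We write $\sigma_t$ for the belief at time $t$. The Bayesian action $d_t$ maximizes $\sigma_t^i$ over $i$.

Let $\Delta(u)$ be the set of probability vectors proportional to $A_ux$ for some probability vector $x$. It is compact, and $\Delta(uv)\subseteq\Delta(u)$. The following facts are standard or implicit in Klumpp (2006).

**Lemma 1.**

(a) *There are $\mu>0$ and $R\in(1,1+1/\kappa)$ such that the vectors $c_m=\mathbf 1+(R-1)e_m$ satisfy $A_mc_m=\mu c_m$. The numbers $R-r$ and $\varepsilon^*-\varepsilon$ have the same sign.*

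(b) *For each infinite word $w$, the sets $\Delta(w|n)$ shrink to a point $\sigma(w)$. Moreover $\sigma(uw)\propto A_u\sigma(w)$ and $\sigma(m^\infty)\propto c_m$.*

(c) *If $j$ does not occur in the finite or infinite word $w$, then $\sigma^i(w)\ge\sigma^j(w)$ for all $i$. The inequality is strict if $i$ occurs in $w$.*

### 2.2 Linear learning and two larger classes

The smoothing rule $\mathcal L_\alpha$, with $0<\alpha<1$, starts from the uniform belief and updates by
$$\tilde\sigma_{t+1}=(1-\alpha)\tilde\sigma_t+\alpha e_{m_t}.$$
It chooses the action with the largest weight.

More generally, a *rule* assigns an action $\tilde d_t$ to every finite history. It is *additive* if $\tilde d_t$ maximizes a score of the form
$$V_i=b_t(i)+\sum_{j=1}^{t-1}s_{t,j}(i,m_{t-j}),$$
where $b_t$ and $s_{t,j}$ are arbitrary real functions. This class contains moving averages, discounted log-likelihoods, mixtures of smoothing rules, and rules with time-varying or negative weights.

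A rule is *monotone* if, whenever it chooses $i$, it still chooses $i$ after some signals in the history are replaced by $i$. Each $\mathcal L_\alpha$ is both additive and monotone.

## 3 Measures of Relative Performance

The error probability of a rule is
$$D=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[d_t\ne\tilde d_t].$$
For $\mathcal L_\alpha$ we write $D(\alpha)$. If $v$ and $v_B$ are the long-run average expected payoffs of the rule and of the Bayesian agent, Klumpp's consumption measures are $C=v/v_B$ and $C^*=(v-1/K)/(v_B-1/K)$.

We prove period-by-period statements, which are stronger than statements about these averages. The expected payoff loss in period $t$ is
$$(p-\hat p)\,E\big[\sigma_t^{d_t}-\sigma_t^{\tilde d_t}\big],\tag{2}$$
which is at most $\Pr[d_t\neq\tilde d_t]$.

A rule is *exact* if it makes the Bayesian decision after every finite history. Then $D=0$ and $C=C^*=1$.

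A class of rules *has a gap* if there are $\delta>0$ and $n$ such that every rule in the class loses at least $\delta$ in every period $t>n$. The constants may depend on $K,p,\varepsilon$ but not on the rule. Then $D\ge\delta$ throughout the class, and $C$ and $C^*$ are at most $1-\delta$.

Gaps can be certified by finitely many words. Call $u$ *decisive for $i$* if $i$ is the unique largest coordinate of every vector in $\Delta(u)$. By Lemma 1(b), if $i$ is the unique largest coordinate of $\sigma(w)$, then all long prefixes of the infinite word $w$ are decisive for $i$.

**Lemma 2.** *Let $U$ be a finite set of decisive words of a common length. Suppose that for every rule in a class and every finite word $z$, the rule deviates from the Bayesian decision at $uz$ for some $u\in U$. Then the class has a gap.*

## 4 Exact Rules and Optimal Decisions

### 4.1 Frequent switching

The next lemma restates Klumpp's Proposition 2, together with its easy converse in $\alpha$.

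**Lemma 3.** *Let $K\ge2$ and $\varepsilon\ge\varepsilon^*$. Then $\mathcal L_\alpha$ is exact if $\alpha\ge1/2$, and $D(\alpha)>0$ if $\alpha<1/2$.*

Our results concern the remaining region, $\varepsilon<\varepsilon^*$.

### 4.2 The two-state case

For $K=2$ we have $\varepsilon^*=p(1-p)$. Let $E_p$ be the set of $\varepsilon\in(0,\varepsilon^*)$ for which some $\mathcal L_\alpha$ is exact.

**Proposition 4.** *Let $K=2$ and fix $p\in(1/2,1)$.*

(a) *For every $\eta>0$, the set $E_p\cap(\varepsilon^*-\eta,\varepsilon^*)$ has Hausdorff dimension one.*

(b) *There is an open set $O_p\subset(0,\varepsilon^*)$ of full Lebesgue measure in that interval, containing all sufficiently small $\varepsilon>0$, such that the additive rules have a gap at every $\varepsilon\in O_p$. In particular, $E_p$ is Lebesgue null, nowhere dense, and bounded away from zero.*

The idea behind part (a) is that, at special parameters, the Bayesian decision is a lexicographic comparison of the history with one fixed infinite word or its mirror image. The same is true of $\mathcal L_\alpha$ at special values of $\alpha$. When the two words coincide, so do all decisions.

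Part (b) rests on four histories. Two call for the first action and two for the second, yet the two pairs contain the same signals at each lag. No additive rule can get all four right.

### 4.3 The golden ratio: An example

One element of $E_p$ has a closed form.

**Proposition 5.** *Let $K=2$ and $p\in(1/2,1)$. The equation*
$$\varepsilon(1-\varepsilon)=p(1-p)(1-2\varepsilon)\tag{3}$$
*has a unique root in $(0,1/2)$, and this root is less than $\varepsilon^*$. At this root, $\mathcal L_\alpha$ with $\alpha=(3-\sqrt5)/2$ is exact.*

Here both agents behave as follows. Starting from the most recent signal, they delete blocks $122$ and $211$ from the front of the history for as long as they can. They then copy the first remaining signal, and are indifferent if none remains. Signals from arbitrarily far back can therefore determine the decision.

For $p=3/4$ the root is $\varepsilon=(11-\sqrt{73})/16\approx0.1535$, and $\alpha\approx0.382$. This is close to one of Klumpp's simulated cases: for $p=0.75$ and $\varepsilon=0.15$, he finds that $D$ is minimized at $\alpha=0.37$.

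### 4.4 More than two states

**Proposition 6.** *Let $K\ge3$ and $\varepsilon<\varepsilon^*$.*

(a) *There is a word that is decisive for action 2 and becomes decisive for action 1 when some of its letters 3 are replaced by 2.*

(b) *The monotone rules have a gap, and so do the additive rules.*

Together with Lemma 3, this settles the question for $K\ge3$.

**Corollary 7.** *Let $K\ge3$. Then $D(\alpha)=0$ if and only if $\varepsilon\ge\varepsilon^*$ and $\alpha\ge1/2$. The infimum of $D$ over all rules that are additive or monotone is zero if and only if $\varepsilon\ge\varepsilon^*$.*

To see the failure of monotonicity, take $K=3$, $p=3/5$ and $\varepsilon=2/13$, so that $r=3$ and $\kappa=1/10$.

| History $u$ (most recent first) | $A_u\mathbf 1$, rounded | Bayesian action |
|---|---|---|
| $23131113113$ | $(5523,\ 5529,\ 5051)$ | 2 |
| $23131113112$ | $(5332,\ 5315,\ 4802)$ | 1 |

Changing the oldest signal from 3 to 2 moves the decision away from 2.

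Intuitively, the later signals make an early spell in state 2 implausible, so an old signal 2 does little for action 2. An early spell in state 3 remains plausible, and it competes with the hypothesis that the state has been 1 throughout. An old signal 3 can thus hurt action 1 more than an old signal 2 does.

## 5 Discussion

The gaps we obtain may be very small, since they are certified by long words. They are therefore consistent with Klumpp's numerical finding that well-chosen smoothing rules lose little. They do matter for his comparison of accuracy with computation costs. Where an exact smoothing rule exists, any extra cost of Bayesian updating makes that rule the more profitable one. Where there is a gap, a small enough extra cost leaves Bayes' rule ahead of all additive rules at once.

We leave two questions open. For $K=2$ we have determined the measure and dimension of $E_p$, but we have not listed all its elements. Also, the proofs use the symmetry of the model, and we make no claim about asymmetric switching or noise.

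## Appendix A: Proofs

### Proof of Lemma 1

(a) The vector $\mathbf 1+(x-1)e_m$, with $x>0$, is an eigenvector of $A_m$ exactly when
$$P(x):=(x-1)\big(1+\kappa(rx+K-1)\big)-(rx-1)=0.$$
This is a convex quadratic with $P(0)<0$ and $P(1)<0$. It has a unique positive root $R$, and $R>1$. The equation gives
$$R-1=\frac{rR-1}{1+\kappa(rR+K-1)}<\frac1\kappa.$$
Since $P(r)=(r-1)\big(\kappa(r^2+K-1)-r\big)$, the sign of $R-r$ is that of $r/(r^2+K-1)-\kappa$. Finally, $\varepsilon=(K-1)\kappa/(1+K\kappa)$ increases in $\kappa$. At $\kappa=r/(r^2+K-1)$ it equals
$$\frac{(K-1)r}{(r+1)(r+K-1)}=\varepsilon^*.$$

(b) By Birkhoff (1957), a strictly positive matrix maps the nonzero nonnegative vectors into a set of finite diameter in Hilbert's projective metric, and it contracts that metric by a factor less than one. So the nested compact sets $\Delta(w|n)$ shrink to a point. The two formulas follow.

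(c) For $m\ne j$, the difference $(A_mx)_i-(A_mx)_j$ equals $rx_i-x_j$ if $m=i$, and $x_i-x_j$ otherwise. The weak inequality follows by induction and passage to the limit. For the strict one, write $w=u\,i\,w'$ and apply the same formula starting from $\sigma(w')$. ∎

### Proof of Lemma 2

Let $n$ be the common length. By compactness there is $\eta>0$ such that, on each $\Delta(u)$ with $u\in U$, the largest coordinate exceeds all others by at least $\eta$. Let $t>n$. Given the older signals $z$, each word of length $n$ has probability at least $\hat p^{\,n}$ of being the latest $n$ signals. By (2), the loss is at least $(p-\hat p)\eta\hat p^{\,n}$. ∎

### Proof of Lemma 3

Put $s=1/(R+K-1)<1/K$. Suppose all coordinates of a belief $\sigma$ exceed $s$. Then all are below $Rs$. After signal $m$, coordinate $k$ of the new belief is at least
$$\hat\varepsilon+\frac{(1-\varepsilon-\hat\varepsilon)\sigma^k}{1+(r-1)\sigma^m}>\hat\varepsilon+\frac{(1-\varepsilon-\hat\varepsilon)s}{1+(r-1)Rs}=s.$$
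The equality holds because the belief $sc_m$ is fixed by signal $m$. So all Bayesian beliefs have coordinates in $(s,Rs)$.

If $\varepsilon\ge\varepsilon^*$, then $r\ge R$, and $r\sigma^m>Rs>\sigma^j$ for all $j$. Thus the Bayesian agent copies the last signal. So does $\mathcal L_\alpha$ for $\alpha\ge1/2$. In period 1 both choose action 1.

If $\alpha<1/2$, choose $n$ with $(1-\alpha)(1-(1-\alpha)^n)>1/2$. After any history beginning with $21^n$, the rule $\mathcal L_\alpha$ chooses 1. Hence $D(\alpha)\ge\hat p^{\,n+1}$. ∎

### Notation for the two-state case

Write the signals 1 and 2 as $+$ and $-$, identified with $\pm1$. Put $\theta=\ln r$, $X=\ln R$ and $\rho=1-2\varepsilon$. Bayes' rule acts on the log odds $\ln(\sigma^1/\sigma^2)$ by
$$f_\pm(x)=h(x\pm\theta),\qquad h(x)=\ln\frac{(1-\varepsilon)e^x+\varepsilon}{\varepsilon e^x+1-\varepsilon}=2\operatorname{artanh}\big(\rho\tanh(x/2)\big).$$
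The function $h$ is odd and bounded. Its derivative lies in $(0,\rho]$ and is strictly decreasing in $|x|$.

The maps $f_\pm$ fix $\pm X$ and send $I=[-X,X]$ into itself. Put $f_u=f_{u_1}\circ\cdots\circ f_{u_n}$. The log odds after the history $u$ are $f_u(0)$. For an infinite word $w$, let $\pi(w)\in I$ be the log odds of $\sigma(w)$. We attach the index $\varepsilon$ to $f$ and $\pi$ when it varies.

By Lemma 1(a), the number $f_-(X)=-f_+(-X)=h(X-\theta)$ has the sign of $\varepsilon^*-\varepsilon$. For $\varepsilon\le\varepsilon^*$, the intervals $f_u(I)$ with $|u|=n$ therefore cover $I$. Each has length at most $2X\rho^n$.

Let $\varepsilon,\varepsilon'$ range over a compact subinterval of $(0,1/2)$, and $x,x'$ over a bounded interval. There is $C_0$, independent of $u$, such that
$$\frac{f_u'(x)}{f_u'(x')}\le C_0,\qquad |f_u^\varepsilon(x)-f_u^{\varepsilon'}(x)|\le C_0|\varepsilon-\varepsilon'|,\qquad \Big|\ln\frac{(f_u^{\varepsilon})'(x)}{(f_u^{\varepsilon'})'(x)}\Big|\le C_0|u|\,|\varepsilon-\varepsilon'|.\tag{4}$$
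Indeed, all orbits stay in a bounded set, on which $h$ and $\ln h'$ are Lipschitz in $(\varepsilon,x)$. The first two bounds follow by summing geometric series. The third follows from the second and the chain rule. The second bound also holds for $\pi_\varepsilon(w)$, uniformly in $w$.

With $\lambda=1-\alpha$, the rule $\mathcal L_\alpha$ acts on $\tilde\sigma^1-\tilde\sigma^2$ by
$$g_\pm(x)=\lambda x\pm(1-\lambda).$$
These are also increasing contractions and mirror images of each other. They fix $\pm1$, and $g_-(1)=2\lambda-1$. When an argument applies to both systems, we write $\phi_\pm$ for the maps. For the linear system it is then understood that $X=1$ and $\pi(w)=(1-\lambda)\sum_j\lambda^{j-1}w_j$. In either system the decision after $u$ is determined by the sign of $\phi_u(0)$.

### Proof of Proposition 4(a)

Step 1 gives a criterion for exactness. Step 2 selects a family of words, and Step 3 finds parameters for each of them. Step 4 bounds the dimension.

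**Step 1.** Suppose that, in one of the two systems, an infinite word $w$ with $w_1=-$ satisfies
$$\pi(w)=0,\qquad \pi(w_{>j})\notin\phi_{-w_{j+1}}(I)\quad\text{for all }j\ge1.\tag{5}$$
Let $u$ be a finite word beginning with $-$, and let $j\geq1$ be the length of its longest common prefix with $w$. We claim that $\phi_u(0)$ is nonzero and has sign $-w_{j+1}$.

Since $\pi(w)=0$, the point $0$ lies in $\phi_-(I)$. By symmetry it also lies in $\phi_+(I)$. Write $u=(w|j)u'$. The word $u'$ is empty or begins with $-w_{j+1}$, and in both cases $\phi_{u'}(0)\in\phi_{-w_{j+1}}(I)$.

Suppose $w_{j+1}=+$. By (5), the point $\pi(w_{>j})$ lies above the whole interval $\phi_-(I)=[-X,\phi_-(X)]$. Applying the increasing map $\phi_{w|j}$ gives $\phi_u(0)<\pi(w)=0$. The case $w_{j+1}=-$ is symmetric, and the claim follows.

Words beginning with $+$ are handled by reflection. So $w$ determines all decisions. If the same $w$ satisfies (5) in both systems, then $\mathcal L_\alpha$ is exact.

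**Step 2.** Fix $\beta\in(0,1)$ and $\eta>0$. Let $U_k$ be the set of non-constant words of length $k\ge2$. At $\varepsilon=\varepsilon^*$, where $X=\theta$, let $b_u$ be half the minimum of $f_u'$ on $[-\theta-1,\theta+1]$. The covering property and (4) give
$$\sum_{u\in U_k}b_u\ge\frac{1-2\rho^k}{2C_0}.$$
Since $b_u\le\rho^k$, we have $b_u^\beta\ge\rho^{-k(1-\beta)}b_u$. So we can fix $k$ with
$$\sum_{u\in U_k}b_u^\beta\ge1.\tag{6}$$

At $\varepsilon=\varepsilon^*$ and at $\lambda=1/2$, the respective systems satisfy $\phi_+(-X)=0=\phi_-(X)$. Also $\phi_-^i\phi_+(-X)>-X$ for all $i\geq0$. By continuity there are $c>0$, a positive $\varepsilon_1\in(\varepsilon^*-\eta,\varepsilon^*)$ and $\lambda_1\in(1/2,1)$ such that
$$\phi_+\phi_-^i\phi_+(-X)\ge\phi_-(X)+c\qquad(0\le i\le2k)\tag{7}$$
for all $\varepsilon\in[\varepsilon_1,\varepsilon^*]$ and all $\lambda\in[1/2,\lambda_1]$, respectively. Taking $\varepsilon_1$ closer to $\varepsilon^*$, we may also assume that $f_u'\ge b_u$ on $I$ for all these $\varepsilon$ and all $u\in U_k$.

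**Step 3.** At $\varepsilon_1$ and at $\lambda_1$ we have $\phi_-(X)>0$. Since $\phi_+^n(-X)\to X$, we can fix $n$ with $\phi_-\phi_+^n(-X)>0$ in both systems. For an infinite concatenation $z$ of blocks from $U_k$, put
$$w(z)=(-)(+)^n z.$$
Then $\pi(w(z))>0$ at $\varepsilon_1$ and at $\lambda_1$. Because $z$ contains a minus sign, $\pi(w(z))<0$ at $\varepsilon^*$ and at $\lambda=1/2$. By continuity we can choose $\varepsilon(z)\in(\varepsilon_1,\varepsilon^*)$ and $\lambda(z)\in(1/2,\lambda_1)$ at which $\pi(w(z))=0$ in the respective systems.

All runs in $z$ are shorter than $2k$. So any tail of $w(z)$ that begins with $+$ begins with $(+)(-)^i(+)$ for some $i\le2k$. By (7), its image under $\pi$ is at least $\phi_-(X)+c$. A proper tail that begins with $-$ is a tail of $z$, and the mirror image of this bound applies to it. Thus (5) holds in both systems, and $\varepsilon(z)\in E_p$.

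**Step 4.** Suppose $z$ and $z'$ share the initial blocks $u^1,\dots,u^j$ and differ in the next block. Put $\varepsilon=\varepsilon(z)$ and $\varepsilon'=\varepsilon(z')$. By Step 3, the tails of $w(z)$ and $w(z')$ starting at their first difference have images under $\pi_\varepsilon$ at least $c$ apart. Their common prefix consists of $u^1,\dots,u^j$ and at most $n+k$ other letters. The derivatives of $f_\pm$ on $I$ are bounded away from zero, uniformly for parameters in $[\varepsilon_1,\varepsilon^*]$. Hence, for some $c'>0$ independent of $z$ and $z'$,
$$c'\prod_{i=1}^j b_{u^i}\le|\pi_\varepsilon(w(z))-\pi_\varepsilon(w(z'))|=|\pi_{\varepsilon'}(w(z'))-\pi_\varepsilon(w(z'))|\le C_0|\varepsilon-\varepsilon'|.\tag{8}$$
The equality holds because $\pi_\varepsilon(w(z))=0=\pi_{\varepsilon'}(w(z'))$.

Draw the blocks of $z$ independently, with probabilities proportional to $b_u^\beta$. By (6), block $u$ has probability at most $b_u^\beta$. Let $J$ be an interval and consider the set $\{z:\varepsilon(z)\in J\}$. If it has at most one element, it is null. Otherwise, apply (8) to the longest string of initial blocks shared by all its elements. This shows that its outer probability is at most $(C_0|J|/c')^\beta$.

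Every countable cover of $\{\varepsilon(z)\}$ by intervals $J_i$ therefore has $\sum_i|J_i|^\beta\ge(c'/C_0)^\beta$. So this set has Hausdorff dimension at least $\beta$. Since $\beta<1$ was arbitrary, the proof is complete. ∎

### Proof of Proposition 4(b)

Call four infinite words $y^1,\dots,y^4$ a *quadruple* at $\varepsilon$ if $y^1+y^2=y^3+y^4$ letter by letter and
$$\max\{\pi(y^3),\pi(y^4)\}<\min\{\pi(y^1),\pi(y^2)\}.$$
The open interval between these two numbers is its *window*. Prefixing all four words with $z$ gives another quadruple, and replaces the window $W$ by $f_z(W)$.

Let $O_p$ be the set of $\varepsilon\in(0,\varepsilon^*)$ at which some window contains $0$. It is open by (4).

Step 1 proves the gap on $O_p$. Steps 2 and 3 construct a quadruple for every $\varepsilon<\varepsilon^*$. Steps 4 and 5 show that $O_p$ has full measure, and Step 6 treats small $\varepsilon$.

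**Step 1.** Let $\varepsilon\in O_p$. Take long prefixes $u^1,\dots,u^4$, of equal length, of a quadruple whose window contains $0$. The first two are decisive for action 1 and the last two for action 2. For an additive rule, $V_1-V_2$ is an affine function of the letters. Its values at $u^1z$ and $u^2z$ therefore have the same sum as its values at $u^3z$ and $u^4z$. It cannot be nonnegative at the first two and negative at the last two. Lemma 2 gives the gap.

**Step 2.** Fix $\varepsilon<\varepsilon^*$, so that $\theta<X$. We first record a fact about points $x_0\in(-X,X)$. There is a word $a$ with
$$\pi(a)=x_0,\qquad |\pi(a_{>n})|\le\max\{\theta,|x_0|\}\quad\text{for all }n.\tag{9}$$
To construct it, let $a_{n+1}=+$ if $x_n\ge0$ and $a_{n+1}=-$ otherwise, and put $x_{n+1}=f_{a_{n+1}}^{-1}(x_n)$. For $0\le x<X$ we have $-\theta\le f_+^{-1}(x)\le x$, and symmetrically for $f_-$. So the $x_n$ obey the bound in (9). By contraction, $x_n=\pi(a_{>n})$.

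We now prove the following nesting property.

(N) *For every nonempty open interval $J\subset I$, there are words $u,v$ of equal length with $f_v(I)\subset f_u(J)$.*

Apply (9) to $x_0=f_+(-X)\in(-X,0)$, and put $Y=\max\{\theta,|x_0|\}<X$. Let
$$\nu=h'(X+\theta),\qquad \nu_1=h'(Y+\theta)>\nu,\qquad q_n=f_{a|n}'(x_n)\ge\nu_1^n.$$
Below, $\asymp$ means that the ratio is bounded above and below by positive constants independent of $n$ and $j$.

Fix $k$ with $f_+^k(J)\subset(Y,X]$, and put $P_n=f_{a|n}f_+^k(J)$. This interval lies to the right of $x_0=f_{a|n}(x_n)$. By (4), both $|P_n|$ and $\sup P_n-x_0$ are $\asymp q_n$.

The intervals $f_+f_-^j(I)$ all have left endpoint $x_0$. Since $f_-'(-X)=\nu$, (4) shows that $(f_+f_-^j)'\asymp\nu^j$ on $I$. Let $j=j(n)$ be the largest integer with $P_n\subset f_+f_-^j(I)$. It exists because $f_+(I)=[x_0,X]$ and these intervals shrink to $x_0$.

Containment and maximality give $\nu^{j}\asymp q_n$. This has two consequences. First, the interval $(f_+f_-^j)^{-1}(P_n)\subset I$ has length bounded away from zero. Second, $n-j(n)\to\infty$, because $q_n\ge\nu_1^n$ and $\nu<\nu_1<1$.

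For large $n$, the intervals $f_z(I)$ with $|z|=n+k-j-1$ cover $I$ and are arbitrarily short. So one of them lies inside $(f_+f_-^j)^{-1}(P_n)$. The words $u=(a|n)(+)^k$ and $v=(+)(-)^jz$ satisfy (N).

**Step 3.** Apply (N) to the interior of $I$, obtaining $u$ and $v$. The intervals
$$J_1=(f_v(X),f_u(X)),\qquad J_2=(f_u(-X),f_v(-X))$$
are nonempty. Apply (N) again to obtain $u',v'$ of equal length with $f_{v'}(I)\subset f_{u'}(J_1)$. Put
$$y^1=u'u(+)^\infty,\quad y^2=v'v(-)^\infty,\quad y^3=u'v(+)^\infty,\quad y^4=v'u(-)^\infty.\tag{10}$$
Then $y^1+y^2=y^3+y^4$. Every $x\in f_{v'}(J_2)$ satisfies $\pi(y^4)<x<\pi(y^2)$. Such an $x$ also lies in $f_{u'}(J_1)$, so $\pi(y^3)<x<\pi(y^1)$. Thus (10) is a quadruple.

Every nonempty open subinterval of $I$ contains some $f_z(I)$. By prefixing with $z$, we see that it also contains the window of a quadruple.

**Step 4.** We show that for each infinite word $a$, the function $\psi(\varepsilon)=\pi_\varepsilon(a)$ is real analytic on $(0,1/2)$.

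Fix $\varepsilon_0\in(0,1/2)$, with its interval $I$. Let $\Omega$ be the complex $\delta$-neighborhood of $I$, which is convex. For small $\delta$ and complex $\varepsilon$ near $\varepsilon_0$, the maps $f_\pm^\varepsilon$ are holomorphic in $(\varepsilon,x)$ and satisfy $|(f_\pm^\varepsilon)'|\le\rho'<1$ on $\Omega$. The sets $f_\pm^{\varepsilon_0}(\Omega)$ lie within $\rho'\delta$ of $I$. So $f_\pm^\varepsilon(\Omega)\subset\Omega$ for all $\varepsilon$ in a smaller complex neighborhood of $\varepsilon_0$. There the holomorphic functions $f_{a|n}^\varepsilon(0)$ converge uniformly, which proves analyticity.

Moreover, $\psi$ is not identically zero. For $\varepsilon>\varepsilon^*$, neither $f_+(I)$ nor $f_-(I)$ contains $0$.

**Step 5.** Fix $\varepsilon_0\in(0,\varepsilon^*)$. In this step, unindexed objects refer to $\varepsilon_0$. By (9), choose $a$ with $\pi(a)=0$ and $x_n=\pi(a_{>n})\in[-\theta,\theta]$ for all $n$. By Step 4,
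$$\psi(\varepsilon)=(b+o(1))(\varepsilon-\varepsilon_0)^k$$
for some $b\ne0$ and some integer $k\ge1$. Put
$$q_n=f_{a|n}'(x_n)\le\rho^n,\qquad F_n=f_{a|n}/q_n.$$
We have $F_n(x_n)=0$, and (4) gives $1/C_0\le F_n'\le C_0$ on $[-X-1,X+1]$. Pass to a subsequence along which $x_n$ converges and $F_n$ converges uniformly on this interval. The limit $F$ is continuous and strictly increasing, and it vanishes at an interior point of $I$.

For $\tau\in[0,1]$, let $\varepsilon=\varepsilon_0+\tau q_n^{1/k}$. Then
$$\frac{f_{a|n}^\varepsilon(x)}{q_n}=\frac{\psi(\varepsilon)}{q_n}+\int_{\pi_\varepsilon(a_{>n})}^x\frac{(f_{a|n}^\varepsilon)'(\xi)}{q_n}\,d\xi.$$
The first term tends to $b\tau^k$. Since $nq_n^{1/k}\to0$, (4) shows that the integrand is $(1+o(1))F_n'(\xi)$ and that the lower limit is $x_n+o(1)$. Hence, along the subsequence,
$$f_{a|n}^\varepsilon(x)/q_n\longrightarrow b\tau^k+F(x),\tag{11}$$
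uniformly for $\tau\in[0,1]$ and $|x|\le X+1$.

For small $\tau_0\in(0,1)$, the set $F^{-1}\{-b\tau^k:0<\tau<\tau_0\}$ is a nonempty open subinterval of $I$. By Step 3 it contains the window $W$ of a quadruple $y^1,\dots,y^4$ at $\varepsilon_0$. Choose $0<\tau_1<\tau_2<\tau_0$ such that $-b\tau^k\in F(W)$ for all $\tau\in[\tau_1,\tau_2]$. On this compact interval, $b\tau^k+F(\pi(y^i))$ is positive for $i=1,2$ and negative for $i=3,4$.

By (11) and (4), the numbers $\pi_\varepsilon((a|n)y^i)$ have these same signs for all large $n$ in the subsequence. Therefore
$$[\varepsilon_0+\tau_1q_n^{1/k},\ \varepsilon_0+\tau_2q_n^{1/k}]\subset O_p$$
for infinitely many $n$. So $\varepsilon_0$ is not a density point of $(0,\varepsilon^*)\setminus O_p$. Since $\varepsilon_0$ was arbitrary, Lebesgue's density theorem shows that this set is null.

**Step 6.** Put $L=\ln((1-\varepsilon)/\varepsilon)$ and let $\varepsilon\to0$. We have $|h|<L$ and
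$$h(x)=x+\ln(1+e^{-x-L})-\ln(1+e^{x-L}),\qquad\text{so}\qquad |h(x)-x|\le e^{|x|-L}.\tag{12}$$
Fix $B>0$ with $e^{\theta-B}\le\theta/2$. From (12) and the fact that $h(x)\ge x$ for $x\le0$, we get $f_+(x)\ge x+\theta/2$ for all $x\le L-B$. The mirror image of this bound holds for $f_-$.

It follows that $L-B<X<L$, and that $f_+^N(I)\subset[L-B,X]$ for all $N$ beyond some value of order $L$. Let $j=O(L)$ be the first integer with $f_-^j(X)\le0$. Then $f_-^j(X)\ge f_-(0)\ge-\theta$. We thus obtain a word $v=(-)^j(+)^N$ of even length $O(L)$ with
$$f_v(I)\subset[-\theta-B,0].$$
Let $u=(+-)^{|v|/2}$. By (12), $f_u(x)=x+O(Le^{-L})$ for each fixed $x$.

Fix an integer $k$ with $k\theta>\theta+B$, and use $u'=(-)^k$ and $v'=(+)^k$ in (10). As $\varepsilon\to0$,
$$\pi(y^1)\ge f_{u'u}(2k\theta)\to k\theta,\qquad \pi(y^2)\ge f_{v'}(-\theta-B)\to k\theta-\theta-B>0,$$
$$\pi(y^3)\le f_{u'}(0)<0,\qquad \pi(y^4)\le f_{v'u}(-2k\theta)\to-k\theta.$$
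So $\varepsilon\in O_p$ for all small $\varepsilon$. ∎

### Proof of Proposition 5

Put $q=2p-1=\tanh(\theta/2)$. Equation (3) is equivalent to $\rho^2+(1-q^2)\rho=1$, which has a unique root $\rho\in(0,1)$. At this root,
$$\varepsilon=p(1-p)\frac{1-2\varepsilon}{1-\varepsilon}<\varepsilon^*.$$
Step 1 shows that both systems satisfy
$$\phi_{-++}(0)=0,\qquad \phi_-(X)<\phi_+(0).\tag{13}$$
Step 2 shows that (13) determines all decisions.

**Step 1.** For the linear system, (13) says that $\lambda+\lambda^2=1$ and $\lambda<2/3$. Both hold for $\lambda=(\sqrt5-1)/2$.

For the Bayesian system, the first condition says that $h(\theta+h(\theta))=\theta$. By the addition formula for $\tanh$, this reads $\rho(q+\rho q)/(1+\rho q^2)=q$, which is (3).

The second condition says that $X<2\theta$. Put $\xi=h(\theta)/\theta\in(0,1)$, so that $h((1+\xi)\theta)=\theta$. By concavity, $h(x)/x$ is decreasing for $x>0$. Hence $\xi\ge1/(1+\xi)>1/2$, and $h(3\theta)\le3\theta/(1+\xi)<2\theta$. Thus $f_+(2\theta)<2\theta$, and the fixed point $X$ of $f_+$ is below $2\theta$.

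**Step 2.** The increasing maps $\phi_{-++}$ and $\phi_{+--}$ fix $0$. Deleting either block from the front of $u$ therefore preserves the sign of $\phi_u(0)$. If nothing remains after all such deletions, both systems have a tie and choose action 1.

Otherwise, by symmetry, suppose the remaining word $u$ begins with $-$. There are four cases.

- If $u=(-)$, then $\phi_u(0)<0$.
- If $u=(-+)$, then $\phi_u(0)<\phi_{-+}(\phi_+(0))=0$.
- If $u$ begins with $(-+-)$, then $\phi_u(0)\le\phi_{-+}(\phi_-(X))<\phi_{-+}(\phi_+(0))=0$.
- If $u$ begins with $(--)$, then $\phi_u(0)\le\phi_-(\phi_-(X))<\phi_{-+}(0)<0$.

In each case both agents copy the first remaining signal. ∎

### Proof of Proposition 6

Here $K\ge3$ and $R>r$. We follow the row vector
$$\ell^u=(e_1-e_2)^\top A_u.$$
The sign of $\ell^u\sigma(w)$ is that of $\sigma^1(uw)-\sigma^2(uw)$.

For a row vector $\ell$, let $S(\ell)$ be the sum of its entries and put $\bar\ell=\ell M$. Thus $\bar\ell_j=\ell_j+\kappa S(\ell)$, and $\ell A_m$ is $\bar\ell$ with its $m$th entry multiplied by $r$.

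Put $Q=rR+K-1$ and $\gamma=1-\kappa(R-1)$. By Lemma 1(a), $0<\gamma<1$. Expanding $\ell A_mc_m$ and $\ell c_3$ gives
$$\mu\,\ell c_m=Q\bar\ell_m+\sum_j(\ell_j-\ell_m),\tag{14}$$
$$\bar\ell_3=\gamma\ell_3+\kappa\,\ell c_3.\tag{15}$$

Step 1 constructs ties between states 1 and 2. Step 2 finds a prefix after which only these two states compete. Steps 3 and 4 extend this prefix to prove part (a). Steps 5 and 6 prove part (b).

**Step 1.** For $j\ne1$, call $u$ *$j$-separating* if $\ell^uc_1>0>\ell^uc_j$. Since $c_1-c_j=(R-1)(e_1-e_j)$, this implies $\ell^u_1>\ell^u_j$. The matrix $M$ fixes vectors whose entries sum to zero, so
$$A_jc_1-A_1c_j=(R-r)(e_1-e_j).$$
Hence $\ell^uA_jc_1>\ell^uA_1c_j$. If the left side is positive, then $uj$ is $j$-separating, because $A_jc_j=\mu c_j$. Otherwise the right side is negative, and $u1$ is $j$-separating.

So for each $j$-separating $u$ there is $w\in\{1,j\}^{\mathbb N}$ such that every $u(w|n)$ is $j$-separating. Letting $n\to\infty$ and using Lemma 1(b), we get
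$$\ell^{u}\sigma(w)=0,\qquad\text{and hence}\qquad \ell^{u(w|n)}\sigma(w_{>n})=0\ \text{ for all }n.\tag{16}$$
Both letters occur infinitely often in $w$. Otherwise $\sigma(w_{>n})$ would be proportional to $c_1$ or $c_j$ for some $n$, and (16) would contradict separation.

**Step 2.** The empty word is 2-separating. Let $a\in\{1,2\}^{\mathbb N}$ be given by Step 1. By (16) and Lemma 1(c), $\sigma^1(a)=\sigma^2(a)>\sigma^j(a)$ for $j\ge3$. So for all large $N$,
$$\text{coordinates 1 and 2 both exceed all others on }\Delta(a|N).\tag{17}$$

The entries $3,\dots,K$ of $\ell=\ell^{a|n}$ have a common value $b_n$, and $b_{n+1}=\bar\ell_3$. We claim that
$$\ell_1\ge b_n+1,\qquad \ell_2\le b_n-1,\qquad \bar\ell_1>0>\bar\ell_2.\tag{18}$$
The first two inequalities hold for $n=0$. Whenever they hold, (14) and separation give the third. Passing to $\bar\ell$ preserves differences of entries, and multiplying $\bar\ell_1$ or $\bar\ell_2$ by $r$ then widens them. So (18) follows by induction.

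Put $t_n=\ell^{a|n}c_3$ and $S_n=S(\ell^{a|n})$. We claim that $t_nb_{n+1}>0$ for infinitely many $n$. Suppose not. By (15), $b_{n+1}=\gamma b_n+\kappa t_n$, so $b_{n+1}^2\le\gamma b_nb_{n+1}$ for all large $n$. Then $|b_{n+1}|\le\gamma|b_n|$, and so $b_n\to0$ and $S_n=(b_{n+1}-b_n)/\kappa\to0$. But with $\ell=\ell^{a|n}$ and $m=a_{n+1}$, (18) gives
$$|S_{n+1}-(1+K\kappa)S_n|=(r-1)|\bar\ell_m|\ge(r-1)(1-|b_{n+1}|).$$
This is a contradiction.

Fix $N$ satisfying (17) with $t_Nb_{N+1}>0$. Exchanging the letters 1 and 2 throughout $a$ exchanges the first two entries of each $\ell^{a|n}$ and negates the vector. This preserves separation, (17) and (18), and it reverses the signs of $t_N$ and $b_{N+1}$. We may therefore assume that both are negative. Then $u=a|N$ is 3-separating, and $\bar\ell^{\,u}_3<0$.

**Step 3.** Apply Step 1 to $u$ with $j=3$, obtaining $w\in\{1,3\}^{\mathbb N}$. We claim that each $\ell=\ell^{u(w|n)}$ satisfies
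$$\ell_1\ge\ell_j+1\ \ (j\ne1),\qquad \bar\ell_3<0,\qquad \bar\ell_1>1/Q.\tag{19}$$
The first two statements hold for $n=0$ by Step 2. The first implies the third, by (14) and $\ell c_1>0$. Given (19), multiplying $\bar\ell_1$ or $\bar\ell_3$ by $r$ preserves the first statement and leaves the third entry negative. Then (15) and separation give the second statement for $n+1$. This proves the claim.

Let $G_n=\sum_j(\ell_j-\ell_3)$ for $\ell=\ell^{u(w|n)}$. A letter 1 raises $G_n$ by $(r-1)\bar\ell_1>(r-1)/Q$. A letter 3 raises it by $-(K-1)(r-1)\bar\ell_3>0$. The letter 1 occurs infinitely often, so $G_n\to\infty$. By (14) and $\ell c_3<0$,
$$\bar\ell_3<-G_n/Q\longrightarrow-\infty.$$
A letter 1 leaves $\ell_2-\ell_3$ unchanged, while a letter 3 raises it by $-(r-1)\bar\ell_3$. The letter 3 also occurs infinitely often. So we can fix $n$ such that $v=u(w|n)$ satisfies
$$\ell^v_2>\ell^v_3.$$

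**Step 4.** Put $y=w_{>n}$, and obtain $y^*$ from $y$ by replacing every 3 by 2. The word $y$ contains no 2. By symmetry, $\sigma(y^*)$ is therefore $\sigma(y)$ with coordinates 2 and 3 exchanged. By (16) and Lemma 1(c),
$$\ell^v\sigma(y^*)=(\ell_2^v-\ell_3^v)\big(\sigma^3(y)-\sigma^2(y)\big)>0.$$
For large $k$, Lemma 1(b) and separation now give
$$\ell^vA_{y^*|k}\,c_3>0>\ell^vA_{y|k}\,c_3.$$
Put $H=v(y|k)3^\infty$ and $H^*=v(y^*|k)3^\infty$. By (17), the unique largest coordinate of $\sigma(H)$ is 2, and that of $\sigma(H^*)$ is 1. The two words differ on a finite nonempty set $\mathcal P$ of positions, where $H$ has 3 and $H^*$ has 2. Long prefixes of $H$ and $H^*$ prove part (a).

**Step 5.** Take these prefixes to have a common length, and follow both by the same word $z$. A monotone rule that chooses 2 at the first history must choose 2 at the second. So it errs at one of them, and Lemma 2 gives the gap for monotone rules.

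Additive rules may have negative weights, so we need further words. For each $j\in\mathcal P$ we construct two infinite words that differ only at position $j$. One has the letter 1 there and has unique Bayesian action 1. The other has the letter 2 there and has unique Bayesian action 2.

Return to the word $a$ of Step 2. With $\ell=\ell^{a|(j-1)}$ and $x=\sigma(a_{>j})$, (18) gives
$$\ell(A_1-A_2)x=(r-1)(\bar\ell_1x_1-\bar\ell_2x_2)>0.$$
Suppose $a_j=2$, and let $a'$ be $a$ with this letter changed to 1. By (16), $\ell A_2x=0$, so $\sigma^1(a')>\sigma^2(a')$. For large $k$, the word $(a'|k)2^\infty$ thus ranks state 1 strictly above state 2. By separation, $(a|k)2^\infty$ ranks state 2 strictly above state 1. By Lemma 1(c), no other state is maximal at either word. This is the required pair. If $a_j=1$, change that letter to 2 and use the tail $1^\infty$ instead.

**Step 6.** Take decisive prefixes, of a common length greater than $\max\mathcal P$, of $H$, of $H^*$, and of the pairs from Step 5. Let $U$ consist of these words and their images under all permutations $\tau$ of the states. By symmetry, if $u$ is decisive for $i$, then $\tau u$ is decisive for $\tau(i)$.

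Suppose that for some $z$ an additive rule makes the Bayesian decision at $uz$ for every $u\in U$. Absorb the contribution of $z$ into the constant terms, and write the scores as $V_i(u)$. Subtract a small positive multiple of $i$ from $V_i$. Since $U$ is finite and ties go to the lowest index, the Bayesian action is now the strict maximizer at every $u\in U$. The same is then true of the symmetrized scores
$$\bar V_i(u)=\sum_\tau V_{\tau(i)}(\tau u).$$
The contribution of position $j$ to $\bar V_i(u)$ depends only on whether $u_j=i$. So there are numbers $\zeta_j$ with
$$\bar V_i(u)=\zeta_0+\sum_{j\ge1}\zeta_j\,1\{u_j=i\}.$$
For $j\in\mathcal P$, the pair from Step 5 forces $\zeta_j>0$. Passing from the prefix of $H$ to that of $H^*$ therefore raises $\bar V_2-\bar V_1$ by $\sum_{j\in\mathcal P}\zeta_j>0$. But this difference must pass from positive to negative. The contradiction shows that Lemma 2 applies to the additive rules. ∎
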